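# The fugacities needed for rapid mixing with a dismantleable constraint graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $H$ be a constraint graph with $h$ vertices (colors), none isolated, each carrying a positive fugacity. We consider the Glauber dynamics on homomorphisms to $H$ from an $n$-vertex graph $G$ of maximum degree at most $\Delta$. Dyer, Jerrum and Vigoda constructed, for each dismantleable $H$ and each $\Delta$, one set of fugacities with mixing time $O(n^2)$. We give a criterion for arbitrary fugacities. Define the *margin* $\rho$ as the largest number such that $H$ folds down to a looped clique with every removed color folded onto one at least $\rho$ times heavier. If $\rho\ge 24h^2(\Delta+1)$, then the spectral gap is at least $1/(7n)$ for every $G$, and the mixing time is $O(n\log n)$ when $H$, the fugacities and $\Delta$ are fixed. Conversely, if $\max\{\rho,1\}\le \Delta/(20h^5\log(h\Lambda\Delta))$, where $\Lambda$ is the ratio of the largest fugacity to the smallest, then the mixing time is exponential on some family of graphs $G$. For fixed dismantleable $H$, the least $\Lambda$ allowing polynomial mixing on all such $G$ is therefore $\Delta^{\kappa+o(1)}$ as $\Delta\to\infty$, where $\kappa\le h-1$ is the least height of a dismantling. The earlier construction has $\Lambda\ge\Delta^{h^2-1}$.

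# 1 Introduction

Many models with hard constraints, among them the hard-core gas, the Widom–Rowlinson model and bounded Lipschitz functions, are weighted graph homomorphisms. This paper asks which weights allow such a model to be sampled quickly by single-site updates.

Let $G=(V_G,E_G)$ be a simple graph with $n$ vertices and maximum degree at most $\Delta$, where $\Delta\ge1$. Let $H=(V_H,E_H)$ be a graph, loops allowed, whose $h$ vertices are called colors. We assume throughout that every color has a neighbor, possibly itself. Adjacency in either graph is written $\sim$. An *$H$-coloring* is a map $\sigma:V_G\to V_H$ that sends edges to edges, and $\Omega$ is the set of these maps. Fugacities $\lambda(c)>0$ define the *Gibbs distribution*
$$\pi(\sigma)\propto\prod_{v\in V_G}\lambda(\sigma(v)),\qquad \sigma\in\Omega.$$
We call $\Lambda=\max_c\lambda(c)/\min_c\lambda(c)$ the *spread* of the fugacities. One step of the *Glauber dynamics* picks a uniformly random vertex and resamples its color from $\pi$, conditional on all the other colors.

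Brightwell and Winkler [7] showed that this chain is irreducible for every $G$ exactly when $H$ is *dismantleable*. For such $H$, Dyer, Jerrum and Vigoda [14] gave fugacities, depending on $\Delta$, under which a variant of the chain mixes in $O(n\log n)$ steps. They deduced the bound $O(n^2)$ for the Glauber dynamics and conjectured that $O(n\log n)$ holds there too. Some restriction on the fugacities is unavoidable: slowly mixing examples were found by Cooper, Dyer and Frieze [12] on graphs of large degree, and by Borgs, Chayes, Dyer and Tetali [4] on lattices.

Later work on dismantleability has concentrated on spatial mixing. Briceño and Pavlov [6] showed that suitable weights always give weak spatial mixing, whereas strong spatial mixing can fail for all weights. Briceño, Bulatov, Dalmau and Larose [5] studied the corresponding questions for relational structures.

For general spin systems, Chen, Liu and Vigoda [11], Blanca et al. [2] and Liu [18] derive $O(n\log n)$ mixing from spectral independence or from a contractive coupling. Their hypotheses must hold after any set of vertices has been pinned to any feasible colors, and dismantleability does not survive pinning. For example, take the colors $r,x,y,z$ with edges $rr,rx,ry,xy,zx,zy$. This graph is dismantleable. But if one vertex of a triangle is pinned to $z$, the other two must be colored $(x,y)$ or $(y,x)$, and no single-site move is possible.

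We show that rapid mixing on all graphs of degree at most $\Delta$ is governed by one parameter of $(H,\lambda)$, the *margin*, which measures how much fugacity is gained at each step of a dismantling. For fixed $H$, a margin of order $\Delta$ is both sufficient and necessary for the spectral gap to be at least $1/(7n)$ on all these graphs. The sufficient condition also gives mixing time $O(n\log n)$, so the conjecture of [14] holds throughout this range of fugacities. If the margin is smaller by a logarithmic factor, there are graphs on which mixing takes exponential time.

The upper bounds use partial information about colors in place of pinnings. We reveal the image of the coloring under successive folds, never letting a vertex get more than one fold ahead of a neighbor. The resulting conditional spaces stay connected. We prove a Poincaré inequality for all of them by bounding the correlation between one fold and the remaining ones.

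Several ingredients come from elsewhere. The eigenvalue calculation in §4 is in the spirit of Oppenheim's trickle-down theorem [19]. The passage from variance to entropy adapts the strategy of [11], which reveals variables until only small components remain, and it uses exponential tilts as in [1, 10]. The lower bounds are bottleneck arguments built on the two projections from the square of a graph, a device used for non-dismantleable graphs in [7].

# 2 Definitions and results

Write $N(c)$ for the set of neighbors of a color $c$. A *looped clique* is a non-empty set of colors in which any two, equal or not, are adjacent.

> A *dismantling* of $H$ consists of a looped clique $K$, an enumeration $c_1,\dots,c_m$ of the other colors, and a *parent* $p(c_k)$ for each $k$. With $V_k=K\cup\{c_1,\dots,c_k\}$, we require that $p(c_k)\in V_{k-1}$ and $N(c_k)\cap V_k\subseteq N(p(c_k))$.

The usual definition has $|K|=1$. A looped clique folds to a single color, so the two definitions admit the same graphs $H$.

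The *margin* of a dismantling is $\min_k\lambda(p(c_k))/\lambda(c_k)$, or $\infty$ if $m=0$. Its *height* is the largest number of applications of $p$ needed to bring a color into $K$. Let $\rho=\rho(H,\lambda)$ be the largest margin of a dismantling, with $\rho=0$ if there is none. For dismantleable $H$, let $\kappa=\kappa(H)\le h-1$ be the least height of a dismantling.

For instance, independent sets with fugacity $x$ have $\rho=1/x$. So does the fully looped path with fugacities $x,1,1,x$, where $x<1$. The second example explains why we allow $|K|>1$: folding this path to a single color has margin at most 1.

For a function $f$ on $\Omega$, let $\operatorname{Var}_v f$ be its variance under $\pi$ conditional on all colors except that of $v$. The *spectral gap* of the Glauber dynamics is
$$\gamma=\inf_{f\text{ non-constant}}\frac{\frac1n\sum_v\mathbb E_\pi\operatorname{Var}_v f}{\operatorname{Var}_\pi f}.\tag{1}$$
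The *mixing time* $T(\varepsilon)$ is the number of steps needed to come within total variation distance $\varepsilon$ of $\pi$ from the worst initial coloring. The transition matrix is an average of orthogonal projections, so it has no negative eigenvalues. Also $\pi(\sigma)\ge(h\Lambda)^{-n}$ for every $\sigma\in\Omega$. The standard bounds [17, Ch. 12] therefore read
$$(\gamma^{-1}-1)\log\frac1{2\varepsilon}\le T(\varepsilon)\le\Big\lceil\gamma^{-1}\big(n\log(h\Lambda)+\log\varepsilon^{-1}\big)\Big\rceil.\tag{2}$$
All logarithms are natural.

**Theorem 1** *Suppose that $\rho(H,\lambda)\ge24h^2(\Delta+1)$. Then, for every graph $G$ of maximum degree at most $\Delta$, the Glauber dynamics satisfies*

*(i) $\gamma\ge1/(7n)$;*

*(ii) $T(\varepsilon)\le Cn(\log n+\log\varepsilon^{-1})$ for $0<\varepsilon\le\frac12$, where $C$ depends only on $h$, $\Lambda$ and $\Delta$.*

The constant $C$ given by the proof is large. The constant in (i) is absolute, so (2) gives a polynomial mixing bound even when $\Delta$ and $H$ grow with $n$, provided that $\log(h\Lambda)$ is polynomial in $n$. The order $n\log n$ in (ii) cannot be improved in general [16].

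The next theorem is a converse.

**Theorem 2** *Suppose that $V_H$ is not a looped clique, and put $R=\max\{\rho(H,\lambda),1\}$.*

*(i) If $\Delta\ge h^2$, there are arbitrarily large graphs of maximum degree at most $\Delta$ with*
$$\gamma\le\frac{22h^2}{n}\exp\Big(-\frac{\Delta}{4h^3R}\Big).$$

*(ii) If $\Delta\ge20h^5R\log(h\Lambda\Delta)$, there are arbitrarily large graphs of maximum degree at most $\Delta$ with $\gamma\le4e^{-n/\Delta}$. On these graphs $T(1/4)$ is at least exponential in $n/\Delta$.*

We have not optimized the powers of $h$, and a logarithmic factor remains between Theorem 1 and Theorem 2(ii). The two theorems nevertheless determine the exponent of the spread that rapid mixing requires.

**Corollary 3** *Fix a dismantleable $H$ and let $\Delta\to\infty$. Consider all graphs of maximum degree at most $\Delta$.*

*(i) There are fugacities of spread $O(\Delta^\kappa)$ for which both conclusions of Theorem 1 hold.*

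*(ii) Fugacities that give $\gamma\ge1/(7n)$ on all these graphs have spread $\Omega(\Delta^\kappa)$.*

*(iii) Fugacities that give mixing time polynomial in $n$ on these graphs have spread $\Omega\big((\Delta/\log\Delta)^\kappa\big)$.*

*Proof.* For (i), take a dismantling of height $\kappa$. Give fugacity $(24h^2(\Delta+1))^{-j}$ to each color that needs $j$ applications of $p$ to reach $K$.

For the other parts we may assume $\kappa\ge1$. A dismantling of margin $\rho$ contains a chain of at least $\kappa$ parent steps, so $\Lambda\ge R^\kappa$. Under the hypothesis of (ii), Theorem 2(i) gives $R\ge\Delta/(4h^3\log(154h^2))$, as required.

For (iii), let $a=20h^5(\kappa+2)$ and suppose that $\Delta\ge h$ and $\Lambda\le(\Delta/(a\log\Delta))^\kappa$. Then $R\le\Delta/(a\log\Delta)$ and $\log(h\Lambda\Delta)\le(\kappa+2)\log\Delta$, so Theorem 2(ii) applies. ∎

By comparison, the fugacities of [14] have margin at least $2(\Delta+2)^{h+1}$ and spread at least $\Delta^{h^2-1}$. They satisfy the hypothesis of Theorem 1 whenever $\Delta\ge5$. When $H$ is the fully looped path on $h$ vertices, whose colorings are bounded Lipschitz functions, the correct exponent is $\kappa=\lfloor(h-1)/2\rfloor$.

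# 3 Conditioning on staircases

Fix a dismantling. The *level* of a color is $0$ if it lies in $K$, and $k$ if it is $c_k$. For $0\le k\le m$, let $\phi_k:V_H\to V_k$ apply $p$ until the color lies in $V_k$. Thus $\phi_m$ is the identity. Let $\phi_{-1}$ be a constant map. Then $\phi_j\circ\phi_k=\phi_j$ whenever $j\le k$ and $k\ge0$. The following property of folds is familiar from [7].

**Lemma 4** *If $a\sim b$, and $j,k\ge0$ satisfy $|j-k|\le1$, then $\phi_j(a)\sim\phi_k(b)$.*

*Proof.* Let $k\ge1$ and let $a',b'\in V_k$ be adjacent. The definition of a dismantling gives $\phi_{k-1}(a')\sim b'$. Applying the same fact to the other endpoint gives $\phi_{k-1}(a')\sim\phi_{k-1}(b')$. The lemma follows by downward induction from $k=m$. ∎

A *staircase* is a function $d:V_G\to\{-1,0,\dots,m\}$ with $|d(u)-d(v)|\le1$ whenever $u\sim v$. A *cell* of $d$ is a non-empty subset of $\Omega$ obtained by prescribing $\phi_{d(v)}(\sigma(v))$ at every vertex $v$. The only cell of $d\equiv-1$ is $\Omega$, and the cells of $d\equiv m$ are single colorings. If $d'\ge d$, then each cell of $d$ is a disjoint union of cells of $d'$.

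Write $\sigma^{v\to c}$ for $\sigma$ with the color of $v$ changed to $c$. For $j\ge1$, a *move of level $j$* at $v$ exchanges the colors $c_j$ and $p(c_j)$ there. A *move of level 0* exchanges two colors of $K$. In a cell of $d$, a move of level $j$ at $v$ is *allowed* if $j>d(v)$ and the result is an $H$-coloring. Allowed moves stay in the cell.

**Lemma 5** *Every cell is connected by allowed moves.*

*Proof.* Suppose that some vertex $v$ has a color of level greater than $\max\{d(v),0\}$. Choose such a vertex whose color $c_j$ has the highest level. A neighbor $u$ then has a color of level at most $\max\{j,d(u)\}$, and this equals $j$ because $d(u)\le d(v)+1\le j$. Hence $v$ may be recolored $p(c_j)$.

Repeating this step takes $\sigma$ to the coloring $v\mapsto\phi_{\max\{d(v),0\}}(\sigma(v))$. The cell determines this coloring except where $d(v)=-1$. Those vertices and all their neighbors now have colors in $K$, so they can be recolored freely within $K$. ∎

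We will need fugacities $\lambda_v(c)>0$ that depend on the vertex. Put
$$\alpha=\frac1{16(m+1)(\Delta+1)},\qquad\beta=\frac{16}{15},$$
so that $(1-\alpha\Delta)^{-1}\le\beta$. Call the fugacities *admissible* if
$$\sum_{c\,:\,p(c)=a}\lambda_v(c)\le\alpha\,\lambda_v(a)\qquad\text{for all }v\in V_G,\ a\in V_H.\tag{3}$$

Let $\mu$ be the corresponding Gibbs distribution conditioned on a cell of $d$. For $j\ge1$ and $j>d(v)$, define
$$\mathcal E^\mu_{v,j}(f)=\sum_\sigma\mu(\sigma)\big(f(\sigma)-f(\sigma^{v\to p(c_j)})\big)^2,$$
where $\sigma$ ranges over the colorings in the cell with $\sigma(v)=c_j$ and $\sigma^{v\to p(c_j)}\in\Omega$. If $d(v)=-1$, define also
$$\mathcal E^\mu_{v,0}(f)=\mathbb E_\mu\Big[\mathbf 1_{\{\sigma(v)\in K\}}\operatorname{Var}_\mu\big(f\ \big|\ \sigma|_{V_G\setminus\{v\}},\ \sigma(v)\in K\big)\Big].$$
Set $\mathcal E^\mu_{v,j}=0$ for $0\le j\le d(v)$, and let $\mathcal E^\mu=\sum_{v,j}\mathcal E^\mu_{v,j}$.

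These forms are consistent under conditioning. If the cell is split into cells of a staircase $d'\ge d$, and $j>d'(v)$, then $\mathcal E^\mu_{v,j}(f)$ is the $\mu$-average of the corresponding terms for the smaller cells.

We end the section with two estimates for simpler measures. The *hard-core measure* on a graph weights each independent set by the product of the fugacities of its members. Let $N[v]$ consist of $v$ and its neighbors in $G$. The proof below combines path coupling [8] with Chen's method of bounding eigenvalues by Lipschitz constants [9].

**Lemma 6** *Let $\nu$ be the hard-core measure on a subgraph of $G$ with vertex set $W$, with all fugacities at most $\alpha$. Then every function $f$ satisfies*
$$\operatorname{Var}_\nu f\le\beta\sum_I\nu(I)\sum_{u\in I}\big(f(I)-f(I\setminus\{u\})\big)^2\tag{4}$$
*and*
$$\sum_{v\in V_G}\operatorname{Var}_\nu(\Pi_vf)\le\beta(\Delta+1)\operatorname{Var}_\nu f,\tag{5}$$
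*where $\Pi_v$ is conditional expectation given the coordinates in $N[v]\cap W$. Inequality (5) also holds for every finite product measure whose coordinates are indexed by a set $W\subseteq V_G$.*

*Proof.* Consider the continuous-time chain in which an occupied vertex is vacated at rate 1, and a vacant vertex with no occupied neighbor is filled at rate equal to its fugacity. It is reversible for $\nu$, and its Dirichlet form is the double sum in (4).

Run two such chains with the same clocks, on the parts of the subgraph induced by sets $W''\subseteq W'\subseteq W$. Each disagreement disappears at rate at least 1. A new one can arise only through an attempt to fill a vertex that lies in $W'\setminus W''$ or is adjacent to a disagreement. The expected number $\delta(t)$ of disagreements therefore satisfies
$$\delta'(t)\le-(1-\alpha\Delta)\,\delta(t)+\alpha|W'\setminus W''|.\tag{6}$$

Let $\operatorname{Lip}f$ be the largest change in $f$ caused by changing one coordinate. Any two independent sets are joined through their intersection, so this is the Lipschitz constant for the Hamming distance. Taking $W'=W''=W$ in (6) shows that the semigroup multiplies Lipschitz constants by at most $e^{-t/\beta}$. Applied to eigenfunctions, this shows that the spectral gap is at least $1/\beta$, which is (4).

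Now compare $\Pi_vf$ at two independent sets $I$ and $I\cup\{u\}$. The values agree unless $u\in N[v]$. In that case, the two conditional laws outside $N[v]$ are hard-core measures on sets $W'\supseteq W''$ that differ only in neighbors of $u$. Letting $t\to\infty$ in (6) couples them with expected Hamming distance at most $\alpha\Delta/(1-\alpha\Delta)$. Counting the disagreement at $u$ as well, the two values of $\Pi_vf$ differ by at most $\beta\operatorname{Lip}f$. For a product measure the same bound is immediate.

Each $u$ lies in at most $\Delta+1$ of the sets $N[v]$. So the operator $\Pi=\sum_v\Pi_v$ satisfies $\operatorname{Lip}(\Pi f)\le\beta(\Delta+1)\operatorname{Lip}f$. This operator is self-adjoint and preserves the space of mean-zero functions, so its eigenvalues on that space are at most $\beta(\Delta+1)$. For mean-zero $f$, the left side of (5) equals $\langle f,\Pi f\rangle$. ∎

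# 4 Proof of Theorem 1

Fix a dismantling of margin at least $24h^2(\Delta+1)$. A color has at most $m$ children, and $m(m+1)\le h^2$. Hence $\lambda$ satisfies (3) even with $\frac23\alpha$ in place of $\alpha$.

The main step is a Poincaré inequality that holds in every cell.

**Lemma 7** *Let $\mu$ be the Gibbs distribution for admissible fugacities, conditioned on a cell. Then $\operatorname{Var}_\mu f\le3\,\mathcal E^\mu(f)$ for every $f$.*

*Proof.* For $-1\le k\le m$, define $a_k$ by
$$\frac1{a_k}=\frac1{2\beta}-2\alpha\beta(\Delta+1)(m-k).$$
Since $1/a_{-1}=\frac{15}{32}-\frac2{15}>\frac13$, we have $2\beta\le a_k<3$. We prove by downward induction on $k$ that $\operatorname{Var}_\mu f\le a_k\mathcal E^\mu(f)$ whenever the staircase is everywhere at least $k$. For $k=m$ the cell is a single coloring.

Assume the claim for some $k\ge0$, and take a cell of a staircase $d\ge k-1$. Let $U=\{v:d(v)=k-1\}$. Write $\mathcal E^\mu=\mathcal E_{=k}+\mathcal E_{>k}$, grouping the terms by level. Define two random vectors by
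$$X(v)=\phi_k(\sigma(v))\quad(v\in U),\qquad\quad Y(v)=\begin{cases}*&\text{if }v\in U\text{ and }\sigma(v)\in V_k,\\ \sigma(v)&\text{otherwise}\end{cases}\quad(v\in V_G).$$
Allowed moves of level $k$ preserve $Y$, and those of higher level preserve $X$. No move of lower level is allowed.

*Conditioning on $X$.* This splits the cell into cells of the staircase $\max\{d,k\}$. The induction hypothesis gives, for every $f$,
$$\mathbb E_\mu\operatorname{Var}(f\mid X)\le a_k\,\mathcal E_{>k}(f).\tag{7}$$

*Conditioning on $Y$.* Let $\nu_y$ be the law of $\sigma$ given $Y=y$. If $k=0$, the starred vertices have colors in $K$ and do not constrain one another, so $\nu_y$ is a product measure.

If $k\ge1$, let $W$ be the set of vertices whose color is not constant under $\nu_y$. A vertex of $W$ has its color in $V_k$ with prescribed image under $\phi_{k-1}$, so it takes exactly the colors $c_k$ and $p(c_k)$. Both are compatible with the fixed colors outside $W$. If two vertices of $W$ are adjacent, then $c_k$ is adjacent to $c_k$ or to $p(c_k)$, and Lemma 4 gives $c_k\sim p(c_k)$ and $p(c_k)\sim p(c_k)$. It follows that the vertices of $W$ colored $c_k$ have a hard-core distribution with fugacities at most $\alpha$. The underlying graph is $G[W]$ if $c_k$ has no loop, and has no edges otherwise.

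So (5) applies to $\nu_y$ in both cases. Moreover, (4) for $k\ge1$, or the Efron–Stein inequality for $k=0$, gives
$$\mathbb E_\mu\operatorname{Var}(f\mid Y)\le\beta\,\mathcal E_{=k}(f).\tag{8}$$

*Averaging a function of $X$.* Let $\psi$ be a function of $X$, and let $g=\mathbb E_\mu[\psi\mid Y]$. We claim that
$$\mathcal E_{>k}(g)\le\alpha\beta(\Delta+1)\,\mathbb E_\mu\operatorname{Var}(\psi\mid Y).\tag{9}$$

Fix $v$ and $j>\max\{d(v),k\}$. Let $A_{v,j}$ be the event that $v$ has color $p(c_j)$ and all its neighbors have colors in $N(c_j)$. Fix $y$ with $\nu_y(A_{v,j})>0$, and let $y'$ be $y$ with its entry at $v$ replaced by $c_j$. The map $\tau\mapsto\tau^{v\to c_j}$ sends $\{Y=y\}\cap A_{v,j}$ injectively into $\{Y=y'\}$.

This map is also onto. Take $\sigma$ in the cell with $Y=y'$, and let $u\sim v$.

- If $y(u)=*$, then $\sigma(u)\in N(c_j)\cap V_k\subseteq N(p(c_j))$.
- Otherwise $\sigma(u)=y(u)$, which is adjacent to $p(c_j)$ because $\nu_y(A_{v,j})>0$.

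Thus $\sigma^{v\to p(c_j)}$ is an $H$-coloring, and it belongs to $\{Y=y\}\cap A_{v,j}$.

The bijection preserves $X$ and multiplies every weight by $r_{v,j}=\lambda_v(c_j)/\lambda_v(p(c_j))$. Hence $g(y')=\mathbb E_{\nu_y}[\psi\mid A_{v,j}]$. The event $A_{v,j}$ depends only on the colors in $N[v]$, so Jensen's inequality gives
$$\begin{aligned}\mathcal E^\mu_{v,j}(g)&=\sum_y\mu(Y=y)\,r_{v,j}\,\nu_y(A_{v,j})\big(\mathbb E_{\nu_y}[\psi\mid A_{v,j}]-\mathbb E_{\nu_y}\psi\big)^2\\&\le\sum_y\mu(Y=y)\,\mathbb E_{\nu_y}\Big[r_{v,j}\mathbf 1_{A_{v,j}}\big(\Pi_v\psi-\mathbb E_{\nu_y}\psi\big)^2\Big].\end{aligned}$$
Here $\Pi_v$ is taken under $\nu_y$, and terms with $\nu_y(A_{v,j})=0$ are omitted. By (3), $\sum_jr_{v,j}\mathbf 1_{A_{v,j}}\le\alpha$ pointwise. Summing over $j$, then over $v$, and applying (5) proves (9).

*The correlation between $X$ and $Y$.* Work in the mean-zero subspace of $L^2(\mu)$. Let $P_X$ and $P_Y$ be the conditional expectations given $X$ and $Y$, and put $s=\|P_YP_X\|$. If $s$ were 1, some non-zero function in this subspace would be both a function of $X$ and a function of $Y$. It would be invariant under all allowed moves, contradicting Lemma 5. So $s<1$.

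Suppose that $s>0$. Choose a function $\psi$ of $X$ with $\|\psi\|=1$ and $P_XP_Y\psi=s^2\psi$, and put $g=P_Y\psi$. Then $\|g\|^2=s^2$ and $\|P_Xg\|^2=s^4$, so
$$\mathbb E_\mu\operatorname{Var}(g\mid X)=s^2(1-s^2),\qquad\mathbb E_\mu\operatorname{Var}(\psi\mid Y)=1-s^2.$$
Apply (7) to $g$, use (9), and cancel the factor $1-s^2$. This gives
$$s^2\le a_k\,\alpha\beta(\Delta+1),\tag{10}$$
which also holds if $s=0$.

*Completing the induction.* For any mean-zero $f$,
$$\|P_Xf\|\le\|P_X(f-P_Yf)\|+\|P_XP_Yf\|\le\|f-P_Yf\|+s\|f\|.$$
Since $\|f\|^2=\|f-P_Xf\|^2+\|P_Xf\|^2$, it follows that
$$(1-2s^2)\|f\|^2\le\|f-P_Xf\|^2+2\|f-P_Yf\|^2\le a_k\,\mathcal E^\mu(f).$$
The last step uses (7), (8) and $2\beta\le a_k$. By (10), $1-2s^2\ge a_k/a_{k-1}$. Therefore $\operatorname{Var}_\mu f\le a_{k-1}\mathcal E^\mu(f)$. ∎

We can now prove part (i). Fix $v$ and the colors of all other vertices. Let $w$ be the conditional distribution of the color of $v$, regard $f$ as a function of this color, and let $\bar f$ be its mean. The level-0 term at $v$ contributes at most $\sum_{c\in K}w(c)(f(c)-\bar f)^2$. When $c$ and $p(c)$ are both available, they contribute
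$$w(c)\big(f(c)-f(p(c))\big)^2\le2w(c)\big(f(c)-\bar f\big)^2+2w(c)\big(f(p(c))-\bar f\big)^2.$$
Summing, using (3), and averaging over the other colors, we obtain
$$\mathcal E^\pi(f)\le(2+2\alpha)\sum_v\mathbb E_\pi\operatorname{Var}_vf.\tag{11}$$
Since $3(2+2\alpha)<7$, Lemma 7 with $d\equiv-1$ gives $\gamma\ge1/(7n)$.

For part (ii) we use the entropy $\operatorname{Ent}_\mu F=\mathbb E_\mu[F\log F]-\mathbb E_\mu F\log\mathbb E_\mu F$ of a function $F\ge0$. Call $v$ *ready* for a staircase $d$ if $d(v)<m$ and $d(v)\le d(u)$ for every $u\sim v$. Increasing $d(v)$ by one then produces another staircase $d^v$. The extra information in its cells is the value of
$$X_v=\phi_{d(v)+1}(\sigma(v)).$$

**Lemma 8** *Let $\mu$ be $\pi$ conditioned on a cell of $d$, and let $b=(h\Lambda)^{-(\Delta+1)^m}$. Then, for every $F\ge0$,*
$$\sum_{v\text{ ready}}\operatorname{Ent}_\mu\big(\mathbb E_\mu[F\mid X_v]\big)\le\frac{12}b\operatorname{Ent}_\mu F.$$

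*Proof.* We first show that each possible value $a$ of $X_v$ has probability at least $b$. Put $k=d(v)+1$, and choose $\tau$ in the cell with $\phi_k(\tau(v))=a$. Define
$$e(u)=\max\big\{d(u),\ 0,\ \min\{m,\operatorname{dist}(u,v)-1\}\big\}.$$
This is a non-negative staircase with $e\ge d$. By Lemma 4, for any $\sigma$ in the cell, the map $\sigma'(u)=\phi_{e(u)}(\sigma(u))$ is an $H$-coloring in the same cell.

We check that $v$ can be recolored $a$ in $\sigma'$. Let $u\sim v$, so that $d(u)\in\{k-1,k\}$. If $d(u)\ge0$, then $\sigma'(u)=\phi_{d(u)}(\tau(u))$, which is adjacent to $a$ by Lemma 4. If $d(u)=-1$, then $k=0$, and both $a$ and $\sigma'(u)$ lie in $K$.

The resulting coloring is in the cell, has $X_v=a$, and agrees with $\sigma$ outside the ball of radius $m$ about $v$. That ball has at most $(\Delta+1)^m$ vertices. Given the colors outside it, each possible coloring of the ball has conditional probability at least $b$. Hence $\mu(X_v=a)\ge b$.

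Now normalize so that $\mathbb E_\mu F=1$, and let $\nu=F\mu$. Let $\mu_v$ and $\nu_v$ be the laws of $X_v$ under $\mu$ and $\nu$. With sums taken over ready vertices, put
$$g_v=\nu_v-\mu_v,\qquad S=\sum_v\sum_ag_v(a)^2,\qquad\Phi=\sum_vg_v(X_v).$$
Relative entropy is at most the $\chi^2$-divergence, so the left side of the lemma is at most $S/b$. Also $\mathbb E_\nu\Phi-\mathbb E_\mu\Phi=S$.

For $0\le t\le\frac16$, let $\mu^t\propto e^{t\Phi}\mu$. This tilt multiplies each fugacity at each vertex by a factor between $e^{-1/6}$ and $e^{1/6}$. Since $e^{1/3}<\frac32$, the new fugacities are admissible. Lemma 7 gives
$$\operatorname{Var}_{\mu^t}\Phi\le3\sum_v(\max g_v-\min g_v)^2\le6S.$$
The left side is the second derivative of $\log\mathbb E_\mu e^{t\Phi}$, so $\log\mathbb E_\mu e^{t(\Phi-\mathbb E_\mu\Phi)}\le3St^2$. The variational formula for entropy now yields $\operatorname{Ent}_\mu F\ge tS-3St^2$. Taking $t=\frac16$ gives $S\le12\operatorname{Ent}_\mu F$. ∎

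We next grow a random staircase $d_t$, independently of the coloring. Start from $d_0\equiv-1$, and give the vertices independent Poisson clocks of rate 1. When the clock of a ready vertex $v$ rings, replace the current staircase $d$ by $d^v$.

Fix $f$. Let $\mathcal H(d)$ be the $\pi$-average, over the cells of $d$, of the entropy of $f^2$ within the cell. By the chain rule for entropy, $\mathcal H(d)-\mathcal H(d^v)$ is the average of $\operatorname{Ent}_\mu(\mathbb E_\mu[f^2\mid X_v])$ over these cells. Lemma 8 therefore gives $\frac{\mathrm d}{\mathrm dt}\mathbb E\,\mathcal H(d_t)\ge-\frac{12}b\,\mathbb E\,\mathcal H(d_t)$, and so
$$\operatorname{Ent}_\pi f^2\le e^{12t/b}\,\mathbb E\,\mathcal H(d_t).\tag{12}$$

To bound $\mathcal H(d)$, consider the subgraph of $G$ induced by $\{v:d(v)<m\}$. Let $J_v(d)$ be the component containing $v$, with $J_v(d)=\emptyset$ if $d(v)=m$. In a cell of $d$, all colors outside this subgraph are fixed, and different components are independent. The entropy in the cell is thus at most the sum, over components $J$, of the expected entropy given all colors outside $J$.

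Fixing those colors produces a cell of the staircase that equals $d$ on $J$ and $m$ elsewhere. Its measure $\mu$ gives each of its colorings probability at least $(h\Lambda)^{-|J|}$. Rothaus's inequality [20] states that
$$\operatorname{Ent}_\mu f^2\le\operatorname{Ent}_\mu(f-\mathbb E_\mu f)^2+2\operatorname{Var}_\mu f.$$
Combining it with the trivial bound $\operatorname{Ent}_\mu F\le\mathbb E_\mu F\cdot\log(1/\min\mu)$ and with Lemma 7, we get
$$\operatorname{Ent}_\mu f^2\le\big(2+|J|\log(h\Lambda)\big)\operatorname{Var}_\mu f\le3|J|\big(2+\log(h\Lambda)\big)\,\mathcal E^\mu(f).$$
Only vertices of $J$ contribute to $\mathcal E^\mu$. Summing over components and averaging over cells gives
$$\mathcal H(d)\le3\big(2+\log(h\Lambda)\big)\sum_v|J_v(d)|\sum_j\mathcal E^\pi_{v,j}(f).\tag{13}$$

It remains to show that the components become small in bounded time. Put $M=(\Delta+1)^{2m+1}$ and $t_0=\log(2(m+1)M)$, and take $t=(m+1)t_0$. Call a vertex *slow* if its clock is silent during at least one of the intervals $[kt_0,(k+1)t_0)$, $0\le k\le m$. Vertices are slow independently, each with probability at most $1/(2M)$.

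If no vertex within distance $k$ of $v$ is slow, then $d_{(k+1)t_0}(v)\ge k$. This follows by induction on $k$. At time $kt_0$, the vertex $v$ and all its neighbors have value at least $k-1$. So when the clock of $v$ next rings, $v$ is either ready or already has value at least $k$.

Consequently every vertex with $d_t(v)<m$ is within distance $m$ of a slow vertex. If $u\in J_v(d_t)$, there is then a sequence $v,z_1,\dots,z_r,u$ with $r\ge1$, in which the $z_i$ are distinct slow vertices and consecutive terms are at distance at most $2m+1$. Counting such sequences gives
$$\mathbb E|J_v(d_t)|\le\sum_{r\ge1}M^{r+1}(2M)^{-r}=M.$$
Together with (12) and (13), this proves the logarithmic Sobolev inequality
$$\operatorname{Ent}_\pi f^2\le C_1\,\mathcal E^\pi(f).\tag{14}$$
Since $m<h$, the constant $C_1\ge1$ can be chosen to depend only on $h$, $\Lambda$ and $\Delta$.

Finally, we convert (14) into a mixing bound. Under any probability measure, $\operatorname{Var}\sqrt F\le\operatorname{Ent}F$. Indeed, when $\mathbb EF=1$, Jensen's inequality gives $\operatorname{Ent}F\ge-2\log\mathbb E\sqrt F\ge1-(\mathbb E\sqrt F)^2$. So (11) and (14) imply
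$$\operatorname{Ent}_\pi F\le3C_1\sum_v\mathbb E_\pi\operatorname{Ent}_vF,$$
where $\operatorname{Ent}_v$ is entropy conditional on all colors except that of $v$. Let $P$ be the Glauber transition operator. Convexity and the chain rule give
$$\operatorname{Ent}_\pi(PF)\le\operatorname{Ent}_\pi F-\frac1n\sum_v\mathbb E_\pi\operatorname{Ent}_vF\le\Big(1-\frac1{3C_1n}\Big)\operatorname{Ent}_\pi F.$$
The density of a point mass has entropy at most $n\log(h\Lambda)$. By Pinsker's inequality, the squared variation distance after $i$ steps is at most $\frac12n\log(h\Lambda)\,e^{-i/(3C_1n)}$. This proves part (ii), and with it Theorem 1. ∎

Inequality (14) involves only moves between a color and its parent, and moves within $K$. For fixed $H$, $\lambda$ and $\Delta$, it therefore gives a logarithmic Sobolev constant $\Omega(1/n)$ for every $\pi$-reversible chain that makes each such move with probability $\Omega(1/n)$. If the holding probabilities are bounded away from zero, such a chain also mixes in $O(n\log n)$ steps [13]. This covers the variant dynamics of [14], whenever its dismantling has margin at least $24h^2(\Delta+1)$ for its stationary fugacities.

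# 5 Proof of Theorem 2

We first find a set of colors that admits no further fold gaining a factor of more than $R$. Start with $Q=V_H$, and for $x\in Q$ put
$$\operatorname{Dom}(x)=\{c\in V_H:N(x)\cap Q\subseteq N(c)\}.$$
As long as some $x\in Q$ has a color $c\in\operatorname{Dom}(x)$ with $\lambda(c)>R\lambda(x)$, delete $x$ from $Q$ and take the heaviest such $c$ as its parent.

The parent $c$ differs from $x$, and it has not been deleted already. For if it had been deleted from a set $Q'\supseteq Q$ with parent $c'$, then $N(x)\cap Q\subseteq N(c)\cap Q'\subseteq N(c')$, and $c'$ would be a heavier choice.

From now on $Q$ and $\operatorname{Dom}$ refer to the end of this process. The set $Q$ is non-empty, and with $q=1/(hR)$ it has the following properties.

- **Q1.** Every $x\in Q$ lies in $\operatorname{Dom}(x)$, and $\lambda(x)\ge q\sum_{c\in\operatorname{Dom}(x)}\lambda(c)$. The inequality holds because the process has stopped.
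- **Q2.** Every $x\in Q$ has a neighbor in $Q$. Indeed, the proof of Lemma 4 shows that the folds compose to a homomorphism from $H$ to $H[Q]$ that fixes $Q$, and $x$ has a neighbor in $H$.
- **Q3.** There are $a,b\in Q$ with $b\notin\operatorname{Dom}(a)$. If $Q$ were a looped clique, we would have a dismantling of margin greater than $R\ge\rho$. So $Q$ contains colors $a',b$, possibly equal, with $a'\not\sim b$. Take $a\in N(a')\cap Q$.

In particular $h\ge|Q|\ge2$.

Let $D=\lfloor\Delta/h^2\rfloor$. In both parts of the theorem $\Delta\ge h^2$, so $D\ge\Delta/(2h^2)$. Given a simple $D$-regular graph $\Gamma$, let $G$ have vertex set $Q\times Q\times V_\Gamma$, with two triples adjacent when they are adjacent in all three coordinates. This graph is simple, and its maximum degree is at most $|Q|^2D\le\Delta$.

The two projections $\xi_r(x_1,x_2,i)=x_r$, for $r=1,2$, are $H$-colorings of $G$. Given $\sigma\in\Omega$, say that $v$ is *$r$-exact* if $\sigma(v)=\xi_r(v)$, and *$r$-wrong* if $\sigma(v)\notin\operatorname{Dom}(\xi_r(v))$. Let $\Omega_r$ be the set of colorings with no $r$-wrong vertex. Exchanging the first two coordinates is an automorphism of $G$, so $\pi(\Omega_1)=\pi(\Omega_2)$. We use three facts.

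- **F1.** Recoloring by $\xi_r$ any set of vertices that includes all the $r$-wrong ones produces a member of $\Omega_r$. This is because, for $u\sim v$, the color $\xi_r(u)$ is adjacent to every color in $\operatorname{Dom}(\xi_r(v))$.
- **F2.** Under $\pi(\cdot\mid\Omega_r)$, the set of $r$-exact vertices stochastically dominates a set that contains each vertex independently with probability $q$. Indeed, by F1 and Q1, a vertex is $r$-exact with conditional probability at least $q$, whatever the other colors are.
- **F3.** If $v=(x_1,x_2,i)$ is $r$-wrong, there are $x_1',x_2'\in Q$ such that no vertex $(x_1',x_2',j)$ with $j\sim i$ is $r$-exact. To see this, choose $x_r'\in N(x_r)\cap Q$ not adjacent to $\sigma(v)$, and use Q2 to choose $x'_{3-r}\in N(x_{3-r})\cap Q$. All the vertices in question are then neighbors of $v$.

For $A\subseteq\Omega$, write $\partial(A)=\sum_{\sigma\in A,\,\tau\notin A}\pi(\sigma)P(\sigma,\tau)$. When $0<\pi(A)<1$, taking $f=\mathbf 1_A$ in (1) gives
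$$\gamma\le\frac{\partial(A)}{\pi(A)\,\pi(\Omega\setminus A)}.\tag{15}$$

*Proof of (i).* Take $\Gamma=K_{D,D}$. Group the vertices of $G$ by their first two coordinates and their side of $\Gamma$. This gives at most $2h^2$ classes, each of size $D$. Let $A_r$ be the event that every class contains an $r$-exact vertex.

By F3, $A_r\subseteq\Omega_r$. In a coloring from $A_2$, some vertex $(a,b,i)$ has color $b$ and is therefore 1-wrong. So $A_1$ and $A_2$ are disjoint, and symmetry gives $\pi(A_1)\le\frac12$.

Let $Z$ be binomial with parameters $D$ and $q$, and put $\eta=2h^2\Pr[Z\le1]$. Then
$$\eta\le2h^2\,\mathbb E\,e^{1-Z}\le2eh^2e^{-qD/2}.$$
The dynamics can leave $A_1$ only by updating the sole 1-exact vertex of some class. Hence F2 gives
$$\partial(A_1)\le\frac\eta n\,\pi(\Omega_1),\qquad\pi(A_1)\ge(1-\eta)\,\pi(\Omega_1).$$
If $\eta\le\frac12$, then (15) yields $\gamma\le4\eta/n$. The same bound holds if $\eta>\frac12$, because a non-constant function of the color of one vertex shows that $\gamma\le1/n$.

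Since $8e<22$ and $qD/2\ge\Delta/(4h^3R)$, this is the stated inequality. For larger examples take disjoint copies of $G$. Test functions depending on a single copy show that this does not increase $n\gamma$.

*Proof of (ii).* Put $L=\log(h\Lambda\Delta)$. The hypothesis forces $\Delta>400$, so $L\ge3$. It also gives
$$\frac{qD}{5h^2}\ge\frac{\Delta}{10h^5R}\ge2L.\tag{16}$$
In particular $D\ge3$ and $qD\ge2$.

Friedman's theorem [15, 3] states that, for fixed $D\ge3$, a random simple $D$-regular graph has all its non-trivial adjacency eigenvalues at most $2\sqrt{D-1}+o(1)$ in absolute value, with probability tending to 1. So for every large even $k$ we may choose $\Gamma$ with $kD$ vertices and with these eigenvalues at most $2\sqrt D$ in absolute value.

Let $I\subseteq V_\Gamma$ have $1\le|I|\le k$, and let $n_I(j)$ be the number of neighbors of $j$ in $I$. The eigenvalue bound gives
$$\sum_jn_I(j)^2\le\frac{D^2|I|^2}{kD}+4D|I|\le5D|I|.$$
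Since $\sum_jn_I(j)=D|I|$, the Cauchy–Schwarz inequality shows that $I$ has at least $D|I|/5$ neighbors.

Let $\Sigma$ be the set of colorings with exactly $k$ vertices that are 1-wrong. We bound $\pi(\Sigma)$ by fixing the set $B$ of these vertices together with their colors. As $n/k=|Q|^2D\le\Delta$, there are at most $\binom nkh^k\le(eh\Delta)^k$ choices.

The projection of $B$ to $V_\Gamma$ has between $k/h^2$ and $k$ elements, and so has at least $Dk/(5h^2)$ neighbors. Above each of these neighbors, F3 supplies a vertex of $G$ that cannot be 1-exact. Discarding those in $B$ leaves a set $B'$, which can be chosen from $B$ and its colors alone, with
$$|B'|\ge k\Big(\frac D{5h^2}-1\Big).$$

Now recolor $B$ by $\xi_1$. On the colorings with the given set $B$ and the given colors on it, this map is injective, and it reduces weights by a factor of at most $\Lambda^k$. By F1 its image lies in $\Omega_1$, and no vertex of $B'$ is 1-exact in the image. By F2 the image has probability at most $e^{-q|B'|}\pi(\Omega_1)$. Summing over the choices and using (16), we obtain
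$$\frac{\pi(\Sigma)}{\pi(\Omega_1)}\le\exp\Big(k\Big[1+L+q-\frac{qD}{5h^2}\Big]\Big)\le e^{k(2-L)}\le e^{-k}.$$

Let $A$ be the set of colorings in which fewer than $k$ vertices are 1-wrong. One step changes this number by at most one, so reversibility gives $\partial(A)\le\pi(\Sigma)$. Clearly $\pi(A)\ge\pi(\Omega_1)$.

To bound the complement, consider the $kD$ vertices $(a,b,i)$ with $a,b$ as in Q3. Any of them that is 2-exact is 1-wrong. By F2, under $\pi(\cdot\mid\Omega_2)$ the number that are 2-exact dominates a binomial variable of mean $qDk\ge2k$. For large $k$ this number is at least $k$ with probability at least $\frac12$. Hence $\pi(\Omega\setminus A)\ge\frac12\pi(\Omega_2)=\frac12\pi(\Omega_1)$.

One of $A$ and its complement has probability at least $\frac12$, so the denominator in (15) is at least $\frac14\pi(\Omega_1)$. Therefore
$$\gamma\le4e^{-k}\le4e^{-n/\Delta}.$$
The lower bound on the mixing time follows from (2). ∎
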